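# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR CONVOLUTION POWERS IN THE MODEL WITH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesneau, Comte, Mabon and Navarro gave two oracle inequalities for penalized estimators of the $\ell$-fold convolution of a density observed with additive noise: one for a known noise density, and one for a noise density estimated from a second sample. We derive both from a single pathwise inequality, whose only probabilistic input is a Hoeffding bound at a fixed frequency. For known noise, we cover the whole announced range of penalties and reduce the leading constant from $2^{2\ell}$ to $3$. The unknown noise case then follows by conditioning, with no uniform deviation bound and no restriction on the threshold constant. We also show that a weight, used in the original proof of the second inequality but missing from its statement, cannot be omitted.

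## 1. Motivations

The law of a total, such as an aggregate insurance loss, often has to be recovered from imprecise records of the individual terms. Suppose that we observe

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$

where $(X_j)$ and $(\varepsilon_j)$ are independent i.i.d. sequences with densities $f$ and $f_\varepsilon$. The target is the density $g_\ell=f\star\dots\star f$ of $X_1+\dots+X_\ell$, for a fixed integer $\ell\ge1$.

The case $\ell=1$ is density deconvolution. See Fan (1991) and Comte et al. (2006) for known noise, and Neumann (1997), Comte and Lacour (2011) and Kappus and Mabon (2014) for unknown noise. General $\ell$ was treated by Chesneau, Comte, Mabon and Navarro (2015), hereafter CCMN, whose preprint version we follow. Their Theorem 2.1 is an oracle inequality for known $f_\varepsilon$. Its proof combines the Bernstein and Marcinkiewicz–Zygmund inequalities with auxiliary penalties indexed by pairs of cutoffs. For unknown $f_\varepsilon$, their Theorem 3.1 repeats the selection argument and also controls the estimated noise characteristic function simultaneously at all frequencies. That control is imported from Kappus (2014) and Kappus and Mabon (2014), and rests on the empirical process bounds of Neumann and Reiss (2009).

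In this paper the selection argument is carried out once, for an arbitrary denominator and any sufficiently large penalty, possibly random. It consists of one truncation and one chain of inequalities. Since the denominator need not be the true one, we can condition on the noise sample. The error in the denominator then enters only through integrals over deterministic sets, for which moments at a single frequency suffice. The two-index penalties, the second selection argument and the empirical process theory all disappear, and no lemma from these papers is assumed.

Several ingredients have earlier sources. Comparing nested estimators, and integrating a deviation bound for the $Y$-sample frequency by frequency, come from Kappus and Mabon (2014) and CCMN. Duval and Kappus (2019) use Hoeffding's inequality for a different cutoff rule. Treating an estimated operator as fixed is a known device in inverse problems; see Cavalier and Hengartner (2005) and Rochet (2013). The closest works in this respect are Johannes and Loizeau (2021) and Brenner Miguel et al. (2023). They study circular and multiplicative deconvolution with $\ell=1$, using other penalties and Talagrand's inequality.

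Sections 2 and 3 state the results for known and unknown noise. Section 4 gives the example showing that the weight is needed. The proofs are in Section 5, and the Hoeffding bound is proved in the Appendix.

## 2. Estimation with known noise density

### 2.1. Notations and assumption

Write $\varphi^*(u)=\int\varphi(t)e^{-iut}dt$ and $d\mu=du/(2\pi)$, so that $\|\varphi\|^2=\int|\varphi^*|^2d\mu$. Let $I_m=[-\pi m,\pi m]$ and $\mathcal M_n=\{1,\dots,n\}$. We assume throughout that

**(A1)** $f_\varepsilon^*$ has no real zero.

The density $f_Y$ of $Y_1$ satisfies $f_Y^*=f^*f_\varepsilon^*$, and $g_\ell^*=(f^*)^\ell$. Set

$$\hat f_Y^*(u)=\frac1n\sum_{j=1}^ne^{-iuY_j},\qquad \xi=\sqrt n\,(\hat f_Y^*-f_Y^*),\qquad b(m)=\int_{I_m^c}|f^*|^{2\ell}d\mu .$$

Thus $b(m)=\|g_\ell-g_{\ell,m}\|^2$ is the squared bias, where $g_{\ell,m}^*=g_\ell^*\mathbf 1_{I_m}$. We suppose $g_\ell\in\mathbb L^2$, since otherwise $b\equiv\infty$ and there is nothing to prove.

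### 2.2. The estimators

CCMN define $\hat g_{\ell,m}$ and $\hat m$ by

$$\hat g_{\ell,m}^*=(\hat f_Y^*/f_\varepsilon^*)^\ell\,\mathbf 1_{I_m},\qquad \hat m\in\arg\min_{m\in\mathcal M_n}\{-\|\hat g_{\ell,m}\|^2+\mathrm{pen}_\ell(m)\},$$

where

$$\mathrm{pen}_\ell(m)=\vartheta\,2^{2\ell-1}\lambda_\ell^{2\ell}(m,\Delta_\ell(m))\frac{\Delta_\ell(m)}{n^\ell},\qquad \Delta_\ell(m)=\int_{I_m}\frac{d\mu}{|f_\varepsilon^*|^{2\ell}},$$

$$\lambda_\ell(m,D)=\max\Big\{2^{1-1/\ell}\log^{1/2}(1+m^2D),\ \frac{2^{2-1/(2\ell)}}{\sqrt n}\log(1+m^2D)\Big\}.$$

### 2.3. Risk bounds

With $C_k=(72k)^{2k}(2k/(2k-1))^k$, their variance term is

$$\mathcal V_\ell(m)=2(2^\ell-1)\sum_{k=1}^\ell\binom\ell k\frac{C_k}{n^k}\int_{I_m}\frac{|f^*|^{2(\ell-k)}}{|f_\varepsilon^*|^{2k}}d\mu .$$

The bound for a fixed cutoff is due to CCMN. We include its short proof for completeness.

**Proposition 2.1.** *For every $m\ge1$, $\ \mathbb E\|\hat g_{\ell,m}-g_\ell\|^2\le b(m)+\mathcal V_\ell(m)$.*

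**Theorem 2.1.** *In model (1) under (A1), for every $\vartheta\ge1$ and $n\ge1$,*

$$\mathbb E\|\hat g_{\ell,\hat m}-g_\ell\|^2\le3\min_{m\in\mathcal M_n}\{b(m)+\mathcal V_\ell(m)+\mathrm{pen}_\ell(m)\}+\frac c{n^\ell}.$$

*The constant $c$ depends only on $\ell$ and $\vartheta$, except when $\ell=\vartheta=1$, where it depends only on $f_\varepsilon$.*

Since $3<2^{2\ell}$, this contains Theorem 2.1 of CCMN, including the value $\vartheta_0=1$. (The bias $b(m)$ is misprinted there as $\|g-g_\ell\|^2$.)

### 2.4. Selection with an arbitrary denominator

Both theorems rest on the next result, in which $\psi$ need not be related to $f_\varepsilon^*$.

**Proposition 2.2.** *Let $\psi:\mathbb R\to\mathbb C\setminus\{0\}$ be deterministic and measurable, with $1/\psi$ locally bounded. Set*

$$\hat h_k^*=(\hat f_Y^*/\psi)^\ell\mathbf 1_{I_k},\qquad D_k=\int_{I_k}|\psi|^{-2\ell}d\mu,\qquad L_k=\log(1+k^2D_k).$$

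*Let $\theta\ge2$, and let $p(1),\dots,p(n)$ be finite random variables such that*

$$p(k)\ge(\theta L_k)^\ell D_k/n^\ell.\tag{2}$$

*Let $\hat k$ minimize $-\|\hat h_k\|^2+p(k)$ over $\mathcal M_n$. Fix $m\in\mathcal M_n$ and put*

$$B=p(m)+\int_{I_m^c}|f_Y^*/\psi|^{2\ell}d\mu,\qquad Z(k)=\frac1{n^\ell}\int_{I_k\setminus I_m}|\xi/\psi|^{2\ell}d\mu .$$

*Then there is a random variable $R\ge0$ such that $\mathbb ER\le A/n^\ell$ and*

$$\max\big\{\|\hat h_{\hat k}-\hat h_m\|^2,\ p(\hat k),\ Z(\hat k)\big\}\le A(B+R).\tag{3}$$

*The constant $A\ge1$ depends only on $\ell$ and $\theta$, and also on $f_\varepsilon$ if $\theta=2$.*

## 3. Estimation with unknown noise density

Now $f_\varepsilon$ is unknown. We observe an i.i.d. sample $\varepsilon_1',\dots,\varepsilon_M'$ from it, independent of the $Y_j$, with $M\ge2$.

### 3.1. Risk bound for fixed $m$

Let $\hat f_\varepsilon^*(u)=M^{-1}\sum_je^{-iu\varepsilon_j'}$. For $\kappa,\delta>0$, the weight and threshold of CCMN are

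$$w(u)=(\log(e+|u|))^{-1/2-\delta},\qquad k_M(u)=\frac{\kappa}{w(u)}\sqrt{\frac{\log M}M}.$$

Put $\tilde f_\varepsilon^*=\hat f_\varepsilon^*$ where $|\hat f_\varepsilon^*|\ge k_M$, and $\tilde f_\varepsilon^*=k_M$ elsewhere. The estimator is given by $\tilde g_{\ell,m}^*=(\hat f_Y^*/\tilde f_\varepsilon^*)^\ell\mathbf 1_{I_m}$.

The only probabilistic fact we need about the noise sample is a version of the pointwise lemma of Neumann (1997). In this section and its proofs, $C$ denotes constants depending only on $\ell$ and $\kappa$.

**Lemma 3.1.** *Let $r=f_\varepsilon^*/\tilde f_\varepsilon^*$. For every $q\ge1$, $\mathbb E|r(u)|^q$ is bounded by a constant depending only on $q$ and $\kappa$. Moreover,*

$$\mathbb E|r(u)^\ell-1|^2\le C\,k_M(u)^2/|f_\varepsilon^*(u)|^2 .$$

**Proposition 3.1.** *For every $m\ge1$, $\ \mathbb E\|\tilde g_{\ell,m}-g_\ell\|^2\le b(m)+C\,\mathcal U_\ell(m)$, where*

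$$\mathcal U_\ell(m)=\mathcal V_\ell(m)+\frac{\log M}M\int_{I_m}\frac{|f^*|^{2\ell}}{|wf_\varepsilon^*|^2}d\mu .$$

The variance term $\mathbb V_\ell(m)$ in equation (14) of CCMN is a combination, with positive constant coefficients, of $\mathcal V_\ell(m)$ and of

$$\Big(\frac{\log M}M\Big)^k\int_{I_m}\frac{|f^*|^{2\ell}}{|wf_\varepsilon^*|^{2k}}d\mu,\qquad k=1,\dots,\ell .$$

Hence $\mathcal U_\ell\le C\,\mathbb V_\ell$.

### 3.2. Adaptive procedure

We allow any continuous weight $v:\mathbb R\to(0,1]$ in the penalty. The procedure of CCMN is the case $v=w$. Define

$$\hat\Delta_v(m)=\int_{I_m}\frac{d\mu}{|v\tilde f_\varepsilon^*|^{2\ell}},\qquad \hat\Delta_v^f(m)=\int_{I_m}\frac{|\hat f_Y^*|^{2\ell}}{v^{2\ell}|\tilde f_\varepsilon^*|^{4\ell}}d\mu,$$

$$\bar\Delta_v(m)=\int_{I_m}\frac{d\mu}{|vf_\varepsilon^*|^{2\ell}},\qquad \bar\Delta_v^f(m)=\int_{I_m}\frac{|f^*|^{2\ell}}{|vf_\varepsilon^*|^{2\ell}}d\mu .$$

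The penalty is

$$\widehat{\mathrm{qen}}_v(m)=2^{2\ell+1}\lambda_\ell^{2\ell}(m,\hat\Delta_v(m))\frac{\hat\Delta_v(m)}{n^\ell}+2^{2\ell+1}\kappa^{2\ell}\log^\ell(Mm)\frac{\hat\Delta_v^f(m)}{M^\ell}.\tag{4}$$

Its deterministic counterpart $\mathrm{qen}_v(m)$ is the same expression with $\bar\Delta_v,\bar\Delta_v^f$ in place of $\hat\Delta_v,\hat\Delta_v^f$. Let $\tilde m$ minimize $-\|\tilde g_{\ell,m}\|^2+\widehat{\mathrm{qen}}_v(m)$ over $\mathcal M_n$.

**Theorem 3.1.** *In model (1) under (A1), for all $\kappa,\delta>0$,*

$$\mathbb E\|\tilde g_{\ell,\tilde m}-g_\ell\|^2\le C\min_{m\in\mathcal M_n}\{b(m)+\mathcal U_\ell(m)+\mathrm{qen}_v(m)\}+\frac C{n^\ell},$$

*where $C$ depends only on $\ell$ and $\kappa$.*

For $v=w$ this gives Theorem 3.1 of CCMN, with the correction explained in Section 4. Their remainder $C/M^\ell$ is not needed, nor is the lower bound on $\kappa$ in their Lemma 5.3. The proof also remains valid if the second term of (4) is deleted from both penalties.

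## 4. Illustration: the role of the weight

CCMN select the cutoff with $\widehat{\mathrm{qen}}_w$, but print the deterministic penalty without the weight, that is, as $\mathrm{qen}_1$ up to an immaterial power of $\kappa$. In the proof of their Lemma 5.2, the deterministic integrals do carry the weight. Theorem 3.1 covers both consistent readings, $v=w$ and $v\equiv1$. The mixed reading is false for every $\ell$.

**Proposition 4.1.** *Let $f$ be the standard exponential density, $f_\varepsilon$ the $\Gamma(\ell,1)$ density, and $v=w$. There is a sequence $M=M_n\ge n$ along which*

$$\frac{\mathbb E\|\tilde g_{\ell,\tilde m}-g_\ell\|^2}{\min_{m\in\mathcal M_n}\{b(m)+\mathbb V_\ell(m)+\mathrm{qen}_1(m)\}+n^{-\ell}+M^{-\ell}}\longrightarrow\infty .$$

This example plays no part in the proofs of the theorems.

## 5. Proofs

Convexity gives $(x+y)^{2\ell}\le t^{1-2\ell}x^{2\ell}+(1-t)^{1-2\ell}y^{2\ell}$ for $x,y\ge0$ and $0<t<1$. So for each $\rho>1$ there is $K(\rho)\ge1$ such that

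$$(x+y)^{2\ell}\le\rho\,x^{2\ell}+K(\rho)\,y^{2\ell}.\tag{5}$$

### 5.1. Proof of Proposition 2.1

Put $z=\xi/(\sqrt nf_\varepsilon^*)$, so that $\hat g_{\ell,m}^*=(f^*+z)^\ell$ on $I_m$. By the binomial formula and the Cauchy–Schwarz inequality,

$$|(f^*+z)^\ell-(f^*)^\ell|^2\le(2^\ell-1)\sum_{k=1}^\ell\binom\ell k|f^*|^{2(\ell-k)}|z|^{2k}.$$

Lemma 6.1 gives $\mathbb E|\xi(u)|^{2k}\le4^kk!\le C_k$. Integration over $I_m$ yields $\mathbb E\|\hat g_{\ell,m}-g_{\ell,m}\|^2\le\mathcal V_\ell(m)$, and $I_m^c$ contributes $b(m)$. $\square$

### 5.2. Proof of Proposition 2.2

In Lemma 6.1, take $\sigma=1$ if $\theta>2$, and the $\sigma<1$ of part (ii) if $\theta=2$. Choose $\gamma$ with $1/\theta<\gamma<1/(2\sigma^2)$, and put $\rho=(\gamma\theta)^{\ell/2}>1$. Define

$$R=\frac1{n^\ell}\sum_{k=m+1}^n\int_{I_k\setminus I_m}|\xi/\psi|^{2\ell}\,\mathbf 1\{\gamma|\xi|^2>L_k\}\,d\mu .$$

The indicator is at most $e^{\gamma|\xi|^2-L_k}$. Lemma 6.1, applied with an exponent slightly larger than $\gamma$, bounds $\mathbb E[|\xi(u)|^{2\ell}e^{\gamma|\xi(u)|^2}]$ by a constant $C$ for $|u|\ge\pi$. Therefore

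$$\mathbb ER\le\frac C{n^\ell}\sum_{k=2}^nD_ke^{-L_k}\le\frac C{n^\ell}\sum_{k\ge2}\frac1{k^2}\le\frac C{n^\ell}.$$

Splitting $Z(k)$ according to the same indicator and using (2), we get, for every $k\in\mathcal M_n$,

$$Z(k)\le(L_k/\gamma)^\ell D_k/n^\ell+R\le\rho^{-2}p(k)+R.\tag{6}$$

The intervals $I_k$ are nested, so the definition of $\hat k$ gives

$$\begin{aligned}p(\hat k)+\|\hat h_{\hat k}-\hat h_m\|^2&\le p(m)&&\text{if }\hat k\le m,\\ p(\hat k)-\|\hat h_{\hat k}-\hat h_m\|^2&\le p(m)&&\text{if }\hat k>m.\end{aligned}\tag{7}$$

In both cases, (7), (5) and (6) give in turn

$$\begin{aligned}\max\{\|\hat h_{\hat k}-\hat h_m\|^2,\ p(\hat k)\}&\le p(m)+\int_{I_{\hat k}\setminus I_m}|\hat f_Y^*/\psi|^{2\ell}d\mu\\&\le K(\rho)B+\rho Z(\hat k)\\&\le K(\rho)B+\rho R+p(\hat k)/\rho .\end{aligned}$$

Hence $p(\hat k)\le(K(\rho)B+\rho R)/(1-1/\rho)$. Substituting this in the last line bounds every member of the chain by a constant times $B+R$, which proves (3). $\square$

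### 5.3. Proof of Theorem 2.1

Fix $m$, and apply Proposition 2.2 with $\psi=f_\varepsilon^*$ and $p=\mathrm{pen}_\ell$. Condition (2) holds with $\theta=(\vartheta2^{4\ell-3})^{1/\ell}\ge2$, and $\theta=2$ only if $\ell=\vartheta=1$. Here $B=b(m)+\mathrm{pen}_\ell(m)$ is deterministic. Inequality (3) and Proposition 2.1 already give the theorem with some leading constant. It remains to obtain the constant $3$.

For $a,z\in\mathbb C$, (5) gives

$$|(a+z)^\ell-a^\ell|^2\le\big((|a|+|z|)^\ell-|a|^\ell\big)^2\le(|a|+|z|)^{2\ell}-|a|^{2\ell}\le|a|^{2\ell}+K(2)|z|^{2\ell}.$$

Take $a=f^*$ and $z=\xi/(\sqrt nf_\varepsilon^*)$, and integrate over $I_{\hat m}\setminus I_m$. This shows that raising the cutoff from $m$ to $\hat m>m$ increases the squared error by at most $K(2)Z(\hat m)$. If $\hat m\le m$, then $\|\hat g_{\ell,\hat m}-\hat g_{\ell,m}\|^2\le\mathrm{pen}_\ell(m)$ by (7). So in all cases

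$$\|\hat g_{\ell,\hat m}-g_\ell\|^2\le2\|\hat g_{\ell,m}-g_\ell\|^2+2\,\mathrm{pen}_\ell(m)+K(2)Z(\hat m).\tag{8}$$

Let $j$ be the largest element of $\mathcal M_n$ with $\mathrm{pen}_\ell(j)\le2AB$. It is deterministic, and it exists because $m$ qualifies. If $R\le B$, then $\hat m\le j$ by (3). If $R>B$, then $Z(\hat m)\le2AR$ by (3). Thus $Z(\hat m)\le Z(j)+2AR$, and for a constant $A'$,

$$K(2)\,\mathbb EZ(\hat m)\le A'(\Delta_\ell(j)+1)/n^\ell .$$

On the other hand,

$$\log^\ell(1+\Delta_\ell(j))\,\Delta_\ell(j)/n^\ell\le\mathrm{pen}_\ell(j)\le2AB .$$

If $\log^\ell(1+\Delta_\ell(j))\ge2AA'$, this gives $A'\Delta_\ell(j)/n^\ell\le B$. Otherwise $\Delta_\ell(j)$ is bounded by a constant. Either way, $K(2)\,\mathbb EZ(\hat m)\le B+c/n^\ell$. Take expectations in (8), use Proposition 2.1 and minimize over $m$. $\square$

### 5.4. Proofs of Lemma 3.1 and Proposition 3.1

Fix $u$ and let $T=2+|\hat f_\varepsilon^*-f_\varepsilon^*|/k_M$. Since $\sqrt Mk_M\ge\kappa\sqrt{\log2}$, Lemma 6.1(i) for the noise sample bounds $\mathbb ET^q$ in terms of $q$ and $\kappa$.

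By construction, $|\tilde f_\varepsilon^*-f_\varepsilon^*|\le k_MT$ and $|\tilde f_\varepsilon^*|\ge k_M$. Hence $|r-1|\le k_MT/|\tilde f_\varepsilon^*|\le T$, and $|r|\le1+T$. Using $1/|\tilde f_\varepsilon^*|=|r|/|f_\varepsilon^*|$, we also get

$$|r^\ell-1|\le\ell(1+T)^{\ell-1}|r-1|\le\ell(1+T)^{\ell+1}k_M/|f_\varepsilon^*| .$$

This proves the lemma.

On $I_m$ we have

$$\tilde g_{\ell,m}^*-g_\ell^*=r^\ell(\hat g_{\ell,m}^*-g_\ell^*)+(r^\ell-1)g_\ell^*,$$

and $r$ is independent of $\hat g_{\ell,m}$. The proposition follows from the lemma and the bound $\mathbb E\|\hat g_{\ell,m}-g_{\ell,m}\|^2\le\mathcal V_\ell(m)$. $\square$

### 5.5. Proof of Theorem 3.1

Fix $m$. Conditionally on the noise sample, apply Proposition 2.2 with $\psi=\tilde f_\varepsilon^*$ and $p=\widehat{\mathrm{qen}}_v$. Since $v\le1$, we have $\hat\Delta_v(k)\ge D_k$, so (2) holds with $\theta=8$. Since $f_Y^*/\psi=rf^*$, Lemma 3.1 shows that the integral in $B$ has expectation at most $Cb(m)$. Taking expectations in (3) gives

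$$\mathbb E\|\tilde g_{\ell,\tilde m}-\tilde g_{\ell,m}\|^2+\mathbb E\,\widehat{\mathrm{qen}}_v(\tilde m)\le C\big(b(m)+\mathbb E\,\widehat{\mathrm{qen}}_v(m)+n^{-\ell}\big).\tag{9}$$

By Proposition 3.1 and the triangle inequality, it remains to check that

$$\mathbb E\,\widehat{\mathrm{qen}}_v(m)\le C\,\mathrm{qen}_v(m).\tag{10}$$

*First term of (4).* The ratio $G=\hat\Delta_v(m)/\bar\Delta_v(m)$ is the average of $|r|^{2\ell}$ under a deterministic probability measure on $I_m$. By Jensen's inequality and Lemma 3.1, each of its moments is bounded. As $\log(1+Gx)\le(1+G)\log(1+x)$ for $x\ge0$, the first term of (4) is at most $(1+G)^{2\ell+1}$ times the first term of $\mathrm{qen}_v(m)$.

*Second term of (4).* We have $|\hat f_Y^*|^{2\ell}\le C(|f^*f_\varepsilon^*|^{2\ell}+|\xi|^{2\ell}/n^\ell)$ and $|\tilde f_\varepsilon^*|^2\ge\kappa^2(\log M)/M$. Therefore

$$\frac{|\hat f_Y^*|^{2\ell}}{M^\ell|\tilde f_\varepsilon^*|^{4\ell}}\le\frac C{|f_\varepsilon^*|^{2\ell}}\left(\frac{|r|^{4\ell}|f^*|^{2\ell}}{M^\ell}+\frac{|r\xi|^{2\ell}}{n^\ell\log^\ell M}\right).$$

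By independence and Lemmas 3.1 and 6.1, the second term of (4) has expectation at most

$$C\log^\ell(Mm)\frac{\bar\Delta_v^f(m)}{M^\ell}+C\Big(\frac{\log(Mm)}{\log M}\Big)^\ell\frac{\bar\Delta_v(m)}{n^\ell}.$$

Finally, $M\ge2$, $\bar\Delta_v(m)\ge1$ and $2m\le1+m^2$ give

$$\frac{\log(Mm)}{\log M}\le\frac{\log(2m)}{\log2}\le\frac{\lambda_\ell^2(m,\bar\Delta_v(m))}{\log2}.$$

This proves (10) and the theorem. $\square$

### 5.6. Proof of Proposition 4.1

Implied constants here depend only on $\ell,\kappa,\delta$. We have $|f^*(u)|^2=(1+u^2)^{-1}$ and $|f_\varepsilon^*(u)|^2=(1+u^2)^{-\ell}$. Let $Q_v$ be the first term of $\mathrm{qen}_v$, and let $t_m=m^{2\ell+2}/n$. Uniformly in $m\le n$,

$$b(m)\asymp m^{1-2\ell},\qquad\mathcal V_\ell(m)\asymp m^{1-2\ell}\sum_{k=1}^\ell t_m^k,$$

$$Q_1(m)\asymp m^{1-2\ell}\big(t_m\log(e+m)\big)^\ell,\qquad Q_w(m)\asymp m^{1-2\ell}\big(t_m\log^{2+2\delta}(e+m)\big)^\ell .$$

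For fixed $n$ and $M\to\infty$, the terms of $\mathbb V_\ell$, $\mathrm{qen}_1$ and $\mathrm{qen}_w$ that involve $M$ tend to $0$. By Lemma 3.1, $\hat\Delta_w(k)\to\bar\Delta_w(k)$ in probability for each $k$. Choose $M_n\ge n$ so large that those terms are at most $n^{-\ell}$ on $\mathcal M_n$, and that $\widehat{\mathrm{qen}}_w\ge Q_w/2$ on all of $\mathcal M_n$ with probability at least $3/4$. For large $n$, put

$$m_0=\big\lceil(n/\log n)^{1/(2\ell+2)}\big\rceil,\qquad m_1=\big\lceil(n/\log^{2+2\delta}n)^{1/(2\ell+2)}\big\rceil .$$

The choice $m=m_0$ shows that the denominator in the proposition is $O(m_0^{1-2\ell})$.

Since $Q_w(m_1)\asymp b(m_1)\gtrsim n^{-\ell}$, inequalities (9) and (10) at $m=m_1$ give $\mathbb E\,\widehat{\mathrm{qen}}_w(\tilde m)\lesssim Q_w(m_1)$. By Markov's inequality and the choice of $M_n$, we have $Q_w(\tilde m)\lesssim Q_w(m_1)$ with probability at least $1/2$. On that event $\tilde m\lesssim m_1$, because $Q_w(k)/Q_w(m_1)\gtrsim k/m_1$ for $k\ge m_1$.

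The numerator is therefore at least $\mathbb E\,b(\tilde m)\gtrsim m_1^{1-2\ell}$. The ratio is at least a constant times $(m_0/m_1)^{2\ell-1}$, which tends to infinity. $\square$

## 6. Appendix

Part (i) below is the lemma of Hoeffding (1963) followed by the classical Gaussian linearization of a square. It holds for the empirical characteristic function of any i.i.d. sample. Part (ii) is needed in the theorems only for the endpoint $\ell=\vartheta=1$.

**Lemma 6.1.** *Consider the inequality*

$$\mathbb E\,e^{\gamma|\xi(u)|^2}\le(1-2\gamma\sigma^2)^{-1}\qquad\text{for all }0<\gamma<1/(2\sigma^2).\tag{11}$$

*(i) It holds with $\sigma=1$ for every $u$. In particular, $\mathbb E|\xi(u)|^{2k}\le4^kk!$ for all integers $k\ge1$.*

*(ii) It holds for all $|u|\ge\pi$ with some $\sigma<1$ depending only on $f_\varepsilon$.*

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. The component of $e^{-iuY_1}$ along a unit vector has the form $W=\cos(uY_1+\alpha)$. Let $\Lambda(s)=\log\mathbb Ee^{s(W-\mathbb EW)}$, so that $\Lambda(0)=\Lambda'(0)=0$.

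Suppose that $\Lambda(s)\le\sigma^2s^2/2$ for all $s$ and $\alpha$. By independence, $\mathbb Ee^{\langle x,\xi(u)\rangle}\le e^{\sigma^2|x|^2/2}$ for all $x\in\mathbb R^2$. With an independent standard Gaussian vector $N$ in $\mathbb R^2$, we obtain (11):

$$\mathbb Ee^{\gamma|\xi(u)|^2}=\mathbb Ee^{\sqrt{2\gamma}\langle N,\xi(u)\rangle}\le\mathbb Ee^{\gamma\sigma^2|N|^2}=(1-2\gamma\sigma^2)^{-1}.$$

Now $\Lambda''(s)$ is the variance of $W$ under the law with density $e^{sW}/\mathbb Ee^{sW}\ge e^{-2|s|}$. Bounding this variance by the second moment gives

$$\Lambda''(s)\le1-e^{-2|s|}\,\mathbb E(1-W^2).$$

(i) Since $\Lambda''\le1$, we may take $\sigma=1$. The choice $\gamma=1/4$ gives $1+\mathbb E|\xi(u)|^{2k}/(4^kk!)\le2$.

(ii) Let $\eta=\sup_{|t|\ge2\pi}|f_\varepsilon^*(t)|$. Because $\varepsilon_1$ has a density, $|f_\varepsilon^*|$ is continuous, is less than $1$ away from $0$, and vanishes at infinity. So $\eta<1$. For $|u|\ge\pi$,

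$$\mathbb E(1-W^2)\ge(1-|f_Y^*(2u)|)/2\ge(1-\eta)/2 .$$

Take $\sigma^2=1-e^{-10}(1-\eta)/2$. For $|s|\le5$ we have $\Lambda''(s)\le\sigma^2$, hence $\Lambda(s)\le\sigma^2s^2/2$. For $|s|>5$ we have $\Lambda(s)\le2|s|\le2s^2/5\le\sigma^2s^2/2$. $\square$
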